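# How Much Is Exploration Worth When Learning Consumer Tastes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a firm lose if it never alters its assortment for the sake of information? We study this question in the Bayesian locational choice model of Ulu, Honhon, and Alptekinoğlu (2012), extended to $k$ attributes. Each period brings $m$ consumers with a common reservation price and transportation cost. Their tastes lie in the unit cube, products can be located anywhere, and the firm observes only sales. We measure a policy by its cost, which is fixed costs plus forgone margin, and hold $k$, the distance measure, and the economic parameters fixed. With one attribute, the myopic policy is within an explicit constant factor of the optimal policy for every prior, set of consumer locations, horizon, and discount factor. This holds even if the optimal firm observes every consumer's taste. With two or more attributes and Euclidean distance, the worst-case factor is $\Theta(\log m/\log\log m)$. For every $k$, a polynomial-time policy that needs only the prior mean and the latest sales achieves a constant factor. A firm that does not learn loses a worst-case factor $\Theta(m^{k/(k+1)})$.

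*Subject classifications:* product assortment; Bayesian learning; censored information; approximation algorithms.

## 1. Introduction

A dairy that sells a lot of 2% milk learns that many consumers prefer it to the other products on the shelf. It does not learn what fat content those consumers would most like. Should it carry unprofitable products to find out? Should it pay for a survey? Or is it enough to update its beliefs and offer whatever looks best today?

Ulu et al. (2012) formulate these questions as a Bayesian dynamic program on a Hotelling line. They prove that an optimal assortment need never be less informative than the myopic one. They also divide the value of learning into three parts: *passive* learning (updating beliefs), *active* learning (experimenting), and *proactive* learning (observing tastes directly). In computations with up to four consumer locations and six periods, they find that passive learning contributes the most. Their theorem does not bound the size of these effects, and their conjugate state has dimension exponential in the number of locations.

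We determine the worst-case order of each effect. The *cost* of a policy is the amount by which its profit falls short of what the firm would earn by selling every consumer an ideal product at the reservation price, with no fixed costs. It plays the role that mismatch cost plays in inventory theory. Table 1 compares each policy with the optimal firm that observes tastes directly.

**Table 1.** Worst-case cost ratio to the optimal firm with uncensored information.

| Policy | One attribute | $k\ge2$ attributes |
|---|---|---|
| No learning | $\Theta(m^{1/2})$ | $\Theta(m^{k/(k+1)})$ |
| Myopic, observing sales | $\Theta(1)$ | $\Theta(\log m/\log\log m)$ |
| Optimal, observing sales | $\Theta(1)$ | $\Theta(1)$ |

*Note.* The worst case is over consumer locations, priors, horizons, and discount factors. The market size $m$ grows while $k$, the norm, and the economic parameters stay fixed. The lower bound $\log m/\log\log m$ is for Euclidean distance. All other bounds hold for every norm.

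The main step is an inequality that holds for *every* assortment. After one period of sales, the expected cost of the best next assortment is at most half the current cost, plus a multiple of the full-information cost. A very inefficient assortment therefore reveals enough to correct much of its own inefficiency. The myopic firm may stop learning, but not while it is far from optimal.

Much of the dynamic assortment literature considers a fixed catalog, with independent demands (Caro and Gallien 2007) or random utility choice (Rusmevichientong et al. 2010, Sauré and Zeevi 2013, Agrawal et al. 2019). Ahmadnejadsaein et al. (2026) quantify the value of a few fixed experiments under logit choice. Constant-factor policies are known for Bayesian bandits with independent arms (Guha and Munagala 2007, Farias and Madan 2011). In our problem, products are positioned and priced by the firm, they compete for the same consumers, and beliefs may be arbitrarily correlated.

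A second literature asks whether a myopic firm eventually learns the best action. Often it does not (Rothschild 1974, Harrison et al. 2012). Slivkins et al. (2025) characterize this failure for finite structured bandits. Besbes et al. (2022) ask the question closest to ours. They show under general conditions that a myopic censored newsvendor does learn the optimal decision. Here learning can stop after any number of periods, and we bound how costly that can be. Finally, a $\log/\log\log$ ratio also appears in online facility location (Meyerson 2001, Fotakis 2008). There, locations are observed and openings are irreversible, whereas here locations are hidden and the assortment can be replaced each period.

To our knowledge, our results are the first approximation guarantees for the dynamic program of Ulu et al. They require no conjugacy and hold at every horizon. They also show that the worst-case value of exploration changes in order when a second attribute is added.

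We describe consumer choice in §2 and study the single-period problem in §3. We prove the upper bounds in §4 and the lower bounds in §5. Extensions follow in §6, and §7 concludes.

## 2. Consumer Choice Model

Consumer locations form a known finite set $Y\subset[0,1]^k$, and distance is measured by a norm $\|\cdot\|$. When $k=1$, the norm is the absolute value. Consumers have reservation price $\bar p$ and transportation cost $d>0$.

An assortment $a$ is a list of $|a|$ products. Product $i$ has a location $x_i\in\mathbb R^k$ and a price $p_i=\bar p-dr_i$, where $r_i\ge0$. It gives a consumer at $y$ the utility

$$\bar p-p_i-d\|y-x_i\|=d\,(r_i-\|y-x_i\|).$$

We identify the product with the closed ball of radius $r_i$ about $x_i$. A consumer who lies in some ball buys the product of highest utility, and the others buy nothing. Ties go to the higher price and then to the lower index.

The *cell* $V_i\subseteq Y$ is the set of locations that buy product $i$. Sums over cells omit empty cells.

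## 3. Single-Period Problem

Each product carries a fixed cost $f>0$. The unit production cost is $c$, and $v=\bar p-c>0$. In each period, $m$ consumers are drawn independently from a distribution $\theta$ on $Y$.

The *loss* on a consumer at $y$ is $\ell_a(y)=dr_i$ if she buys product $i$, and $\ell_a(y)=v$ if she buys nothing. Expected profit is $mv-C(a,\theta)$, where

$$C(a,\theta)=f|a|+m\sum_y\theta_y\ell_a(y).$$

Let $C^*(\theta)=\min_aC(a,\theta)$. The minimum exists. Products with $dr_i>v$ or with no buyers can be dropped, and at most $mv/f$ products are needed. On the resulting compact set, the tie-breaking rule makes $C$ lower semicontinuous.

Throughout, $m\ge\max\{16,f/v\}$, so that $C(a,\theta)\ge f$ for every assortment, including the empty one. The letter $K$ denotes constants that depend only on $k$, the norm, $d$, $f$, and $v$. Its value may change from line to line.

We approximate assortments by simpler objects in which products do not compete.

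**Definition 1.** A *plan* is a finite family $B$ of axis-parallel cubes of positive side, one of which contains $[0,1]^k$. Let $s_B(y)$ be the side of the smallest cube of $B$ that contains $y$, and let

$$\Phi(B,\theta)=|B|+m\sum_y\theta_ys_B(y).$$

We draw cubes from shifted dyadic grids, a standard device in computational geometry (see, e.g., Chan 1998). There are $2^k$ *trees*. Each root is a product of $k$ intervals, each equal to $[-3,3)$ or $[-1,5)$. The children of a node are obtained by halving all its sides. Nodes on level $j$ have side $6\cdot2^{-j}$. The leaves are on level $H=\lceil\log_2m\rceil$, so their side is at most $6/m$.

**Lemma 1.** *(a) Every nonempty $V\subseteq[0,1]^k$ lies in a node $Q(V)$ of some tree that either is a leaf or has side at most $K\operatorname{diam}V$.*

*(b) Fix a tree, and let $B(\theta)$ minimize $\Phi(\cdot,\theta)$ over families of its nodes that include the root. Then $\Phi(B(\theta),\theta)\le KC^*(\theta)$.*

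*Proof.* (a) Take the largest $j\le H$ for which the $\ell_\infty$-diameter of $V$ is less than $2^{1-j}$. A level-$j$ endpoint of the first interval system and one of the second differ by $2^{1-j}(2^j+3q)$ for an integer $q$. This is a nonzero multiple of $2^{1-j}$. In each coordinate, therefore, one of the two systems does not divide $V$, so $V$ lies in a level-$j$ node. If $j<H$, its side is at most six times the $\ell_\infty$-diameter of $V$.

(b) For each cell of an optimal assortment $b$, take the deepest level whose side is at least the cell's $\ell_\infty$-diameter. At most $2^k$ nodes on that level meet the cell. These nodes and the root form a plan with $|B|\le1+2^k|b|$ and $s_B(y)\le K\ell_b(y)+6/m$. For nonbuyers, the last bound holds because $6\le Kv$. Now use $C^*(\theta)\ge f$. ∎

For an assortment $a$, write $Q_i=Q(V_i)$ and $w_i=m\theta(V_i)$. Part (a) gives

$$\sum_iw_i\operatorname{side}(Q_i)\le KC(a,\theta).\tag{1}$$

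Passing from a plan to an assortment is harder.

**Example 1.** Suppose a plan has a tiny cube inside a large one, and the firm offers one product for each. The product for the large cube is deeply discounted, so it also attracts the consumers in the tiny cube. The firm must instead cover the large cube with products that stay away from the tiny one.

The next lemma does this with a number of products that does not depend on the ratio of scales. Its counting argument is in the spirit of Callahan and Kosaraju (1995) and Har-Peled and Mendel (2006). Property (c) is known as low density (de Berg et al. 2002).

**Lemma 2.** *For every plan $B$ and $\varepsilon\in(0,1]$, there is an assortment $a[B,\varepsilon]$ with the following properties.*

*(a) It has at most $K\varepsilon^{-k}|B|$ products.*

*(b) Every $y\in Y$ buys, with loss at most $\varepsilon s_B(y)$.*

*(c) For every $r>0$, a set of diameter at most $r$ meets at most $K$ of its balls of radius at least $r$.*

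*It can be constructed in time polynomial in $|B|$ and $1/\varepsilon$.*

*Proof.* Divide each cube $Q\in B$ into at most $K\varepsilon^{-k}$ closed subcubes of diameter at most $\varepsilon\operatorname{side}(Q)/d$. From each subcube take two points that realize its diameter, and let $Z$ be the set of these points.

Call a ball $A$ *safe* if its radius is at most $\|z-z'\|$ whenever $z,z'\in Z$ are distinct and $\operatorname{dist}(z,A)\le\|z-z'\|$. The radius of a safe ball is at most the diameter of any subcube that it meets. Thus (a) and (b) follow if we cover $[0,1]^k$ by $K|Z|$ safe balls. We use two types.

*Type 1.* Order $Z$ by farthest-first traversal (Gonzalez 1985). That is, $z_i$ maximizes the distance $\tau_i$ to $\{z_1,\dots,z_{i-1}\}$, so that $\tau_2\ge\tau_3\ge\cdots$. For each $i\ge2$, cover the ball of radius $53\tau_i$ about $z_i$ by at most $K$ balls of radius $\tau_i/72$ that meet it. Keep those whose distance from $Z$ is at least twice their radius. These balls are safe.

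*Type 2.* A *cluster* is a nonempty proper subset $S\subset Z$ whose diameter $\Delta$ and gap $g=\operatorname{dist}(S,Z\setminus S)$ satisfy $g\ge60\Delta$. If two clusters intersected without being nested, the gap of each would be at most the diameter of the other, which is impossible. So clusters are nested or disjoint, and there are at most $2|Z|$ of them.

Fix a finite $1/2$-net $U$ of the unit sphere and a point $z_S$ in each cluster. For each $u\in U$, take the ball with radius $g/8$ and center $z_S+(g/8+3\Delta)u$. Its points lie at distance between $3\Delta$ and $0.3g$ from $z_S$. To see that such a ball $A$ is safe, consider distinct $z,z'\in Z$:

- If both are in $S$, then $\operatorname{dist}(z,A)\ge2\Delta>\|z-z'\|$.
- If $z\in S$ and $z'\notin S$, then $\|z-z'\|\ge g$.
- If $z\notin S$, then $\operatorname{dist}(z,A)\ge0.7g$.

*Coverage.* Let $y\in[0,1]^k$, let $z$ be a nearest point of $Z$, and put $\alpha=\|y-z\|$. Because $y$ lies in a subcube, $\alpha\le\operatorname{diam}Z$.

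Suppose first that $\alpha>0$ and that some $z'\in Z$ has $\lambda=\|z-z'\|\in[\alpha/12,12\alpha]$. Every point of $Z$ is within $\lambda/4$ of the set $\{z_1\}\cup\{z_i:\tau_i>\lambda/4\}$. Choose points of this set within $\lambda/4$ of $z$ and of $z'$. They are distinct, and the later one, $z_i$, satisfies $\lambda/4<\tau_i\le3\lambda/2$. Hence

$$\|y-z_i\|\le\alpha+5\lambda/4\le53\tau_i,\qquad\alpha\ge\tau_i/18.$$

So one of the balls of radius $\tau_i/72$ contains $y$. Its distance from $Z$ is at least $\tau_i/36$, and it was kept.

Otherwise, let $S$ consist of the points of $Z$ within $\alpha/12$ of $z$. It is a proper subset with $\Delta\le\alpha/6$ and $g\ge11\alpha$, so it is a cluster. The distance $\alpha'=\|y-z_S\|$ satisfies $6\Delta\le\alpha'\le13\alpha/12\le g/8$. Choose $u\in U$ with $\|y-z_S-\alpha'u\|\le\alpha'/2$. The distance from $y$ to the corresponding center is at most

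$$\alpha'/2+(g/8+3\Delta-\alpha')\le g/8.$$

*Property (c).* Let $W$ have diameter at most $r$, fix $y\in W$, and put $\alpha=\operatorname{dist}(y,Z)$. Suppose $W$ meets a type 1 ball of $z_i$ whose radius is at least $r$. Then $\tau_i/72\le\alpha\le\|y-z_i\|\le54\tau_i$. Such points $z_i$ are pairwise at least $\alpha/54$ apart and lie within $K\alpha$ of $y$. There are at most $K$ of them.

Suppose next that $W$ meets a type 2 ball of $S$ whose radius is at least $r$. Then every point of $W$ is at distance less than $g/2$ from $z_S$. This cannot hold for two disjoint clusters, because their base points are at least $\max\{g,g'\}$ apart. If $S\subsetneq S'$, then $g\le\Delta'$. Hence $W$ lies within $1.5\Delta'$ of $z_{S'}$ and meets no ball of $S'$. At most one cluster therefore contributes.

Finally, each cluster is the intersection of $Z$ with a ball centered at one of its points. There are only $|Z|^2$ candidates, so the construction takes polynomial time. ∎

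Running times here and below count real arithmetic operations and norm evaluations.

## 4. Multiperiod Model with Learning

### 4.1. Policies and Main Result

The distribution $\theta$ is now unknown and drawn from an arbitrary prior $\pi$ with mean $\bar\theta$. In periods $t=1,\dots,T$, the firm offers $a_t$ and observes the sales $D_i$ of each product. With discount factor $\delta\in[0,1]$, the cost of a policy is

$$L=\mathbb E\sum_{t=1}^T\delta^{t-1}C(a_t,\theta).$$

We compare the four firms of Ulu et al. (2012):

- $L^u$ is the optimal cost when all consumer locations are observed at the end of each period.
- $L^c$ is the optimal cost when only sales are observed.
- $L^{ml}$ is the cost of a myopic firm, which observes sales and offers any assortment that is optimal for its posterior mean.
- $L^{nl}$ is the cost of always offering an assortment that is optimal for $\bar\theta$.

We have $L^u\le L^c\le L^{ml}\le L^{nl}$. The successive differences are the values of proactive, active, and passive learning. No firm has data in the first period, and none can beat full information later. Writing $\bar C=\mathbb E\,C^*(\theta)$, we therefore have

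$$L^u\ge C^*(\bar\theta)+\sum_{t=2}^T\delta^{t-1}\bar C.\tag{2}$$

**Theorem 1.** *The following bounds hold for every finite $Y\subset[0,1]^k$, prior, horizon, and discount factor, and every $m\ge\max\{16,f/v\}$.*

*(a) If $k=1$, then $L^{ml}\le(12+2J)L^u$, where $J=\lceil\max\{d/v,\,2d/f\}\rceil$.*

*(b) For every $k$, $L^{ml}\le K\dfrac{\log m}{\log\log m}L^u$.*

*(c) For every $k$, $L^c\le KL^u$. A policy that attains this bound uses only $\bar\theta$ in the first period, and only the previous assortment and its sales afterward. Its time per period is polynomial in $|Y|$ and $\log m$.*

*(d) For every $k$, $L^{nl}\le Km^{k/(k+1)}L^u$.*

For part (d), apply Lemma 2 to a single root with $\varepsilon=m^{-1/(k+1)}$. This gives

$$C^*(\bar\theta)\le Km^{k/(k+1)},\tag{3}$$

while every firm pays at least $f$ per period.

The other parts require a bound on sampling noise. Let $\xi_i=(D_i-w_i)^2/w_i$, with $\xi_i=0$ if $w_i=0$. Given $\theta$, the count $D_i$ has mean $w_i$ and variance at most $w_i$. Since $|D_i-w_i|\le(w_i+\xi_i)/2$,

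$$\mathbb E[\xi_i\mid\theta]\le1,\qquad w_i\le2D_i+\xi_i,\qquad2D_i\le3w_i+\xi_i.\tag{4}$$

### 4.2. What One Period of Sales Reveals

**Proposition 1.** *Let a firm with prior $\pi$ offer any assortment $a$, and let $\theta'$ be its posterior mean after observing sales. Then*

$$\mathbb E\,C^*(\theta')\le\tfrac12C(a,\bar\theta)+\Gamma\bar C.$$

*One can take $\Gamma=6+J$ when $k=1$, and $\Gamma=K\log m/\log\log m$ for every $k$.*

Cost is affine in $\theta$. It therefore suffices to construct, from sales and independent randomization, an assortment $a'$ for which $\mathbb E\,C(a',\theta)$ satisfies the bound.

*Proof for $k=1$.* The difference between the utilities of two products is monotone in $y$, and ties follow a fixed priority. The convex hulls $I_i$ of the cells are therefore disjoint. The loss in cell $i$ is at least $d/2$ times the length of $I_i$.

Conversely, any partition of $[0,1]$ into intervals gives an assortment. In each interval, offer the convex hull of the locations that it contains, if there are any. These balls are disjoint, so the loss is at most $d/2$ times the length of the interval. This is the segment representation of Ulu et al. (2012, Lemma 1).

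After observing $D$, draw $\theta^\circ$ from the posterior, conditionally independently of $\theta$. As in analyses of posterior sampling (Russo and Van Roy 2014), $(\theta^\circ,D)$ has the same law as $(\theta,D)$. Define $w_i^\circ$ and $\xi_i^\circ$ from $\theta^\circ$. Let $b$ be optimal for $\theta^\circ$.

The hulls of the cells of $b$ and the remaining gaps divide $[0,1]$ into at most $2|b|+1$ *blocks*. Call $I_i$ *split* if it is not contained in one block. At most $2|b|$ intervals are split.

Remove the split intervals from the blocks, and add the two halves of each split interval as new intervals. Then cut at all multiples of $1/J$. This gives a partition into at most $6|b|+J$ intervals. Let $a'$ be the corresponding assortment. Every loss under $a'$ is at most

$$\frac d{2J}\le\min\Big\{\frac v2,\frac f4\Big\}.$$

For consumers who bought nothing under $a$, and for consumers in split intervals, the loss has been at least halved.

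In an unsplit cell $i$, the new loss is at most

$$\gamma_i=\tfrac d2\min\{1/J,\ \text{length of the original block containing }I_i\}.$$

Whether that block is a hull or a gap, $\gamma_i\le\ell_b(y)$ for all $y\in V_i$. Also, (4) gives $w_i\le3w_i^\circ+\xi_i+\xi_i^\circ$. Hence

$$\sum_{i\text{ unsplit}}\gamma_iw_i\le3m\sum_y\theta_y^\circ\ell_b(y)+\frac f4\sum_i(\xi_i+\xi_i^\circ).$$

The last term has expectation at most $f|a|/2$. Adding the halved losses and the fixed cost $f(6|b|+J)$ gives

$$\mathbb E\,C(a',\theta)\le\tfrac12C(a,\bar\theta)+6\bar C+Jf.$$

Since $f\le\bar C$, the claim follows. ∎

This proof uses the fact that a boundary on the line cuts at most one cell. With several attributes, many cells of different sizes can crowd around one point. We then use the whole posterior and round it in a way related to the filtering method of Lin and Vitter (1992).

*Proof for general $k$.* Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation given sales. Fix an integer $h\ge2$.

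*Step 1: Building a plan.* Work in one tree. Give each node $Q$ the weight $\mathbb P'(Q\in B(\theta))$. The total weight is $\beta=\mathbb E'|B(\theta)|$.

Process the nodes from the leaves upward. At $Q$, form the set consisting of $Q$ and all descendants that can be reached from it by moving only to unselected nodes. *Select* $Q$ if this set has weight at least $2^{-h}$. The sets of selected nodes are disjoint, so at most $2^h\beta$ nodes are selected. The root has weight one and is selected. Every connected component of unselected nodes has weight less than $2^{-h}$, because its top node was not selected.

Call $Q$ a *core* node if, with posterior probability at least $1/2$, $B(\theta)$ contains $Q$ or a descendant of $Q$. Each level has at most $2\beta$ core nodes, and ancestors of core nodes are core.

Let $B'$ consist, over all trees, of the selected nodes and the core nodes on levels divisible by $h$. By Lemma 1(b),

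$$\mathbb E|B'|\le K(2^h+H/h)\,\bar C.\tag{5}$$

*Step 2: Bounding the plan on a cell.* Fix a cell $i$ and work in the tree of $Q_i$. Put

$$R(y)=s_{B(\theta)}(y),\qquad M_i=m\sum_{y\in V_i}\theta_yR(y).$$

Let $\sigma_i\le6$ be the side of the smallest member of $B'$ among $Q_i$ and its ancestors. Let $F_i$ be the event that $Q_i$ is unselected and $B(\theta)$ has a node in the component of $Q_i$. Then $\mathbb P'(F_i)\le2^{-h}$.

For $y\in V_i$, consider the path between $Q_i$ and the smallest node of $B(\theta)$ that contains $y$. All nodes on this path contain $y$. Unless $F_i$ occurs, one of them is selected. Therefore

$$s_{B'}(y)\le\operatorname{side}(Q_i)+R(y)+\sigma_i\mathbf 1_{F_i}.\tag{6}$$

*Step 3: The exceptional event.* Both $\sigma_i$ and $D_i$ are determined by sales, so (4) gives

$$\mathbb E'[\sigma_iw_i\mathbf 1_{F_i}]\le2^{1-h}\sigma_iD_i+6\,\mathbb E'\xi_i.$$

If $Q_i$ is core, then $\sigma_i\le2^{h-1}\operatorname{side}(Q_i)$.

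If $Q_i$ is not core, consider the event that $F_i$ fails and $B(\theta)$ contains neither $Q_i$ nor any of its descendants. It has posterior probability at least $1/4$. On this event, the path in Step 2 runs upward from $Q_i$ and contains a selected node. Thus $R(y)\ge\sigma_i$ throughout $V_i$, and (4) yields $2\sigma_iD_i\le3M_i+6\xi_i$. Taking expectations on the event gives

$$\sigma_iD_i\le6\,\mathbb E'M_i+12\,\mathbb E'\xi_i.$$

In both cases,

$$\mathbb E'[\sigma_iw_i\mathbf 1_{F_i}]\le\operatorname{side}(Q_i)D_i+K\,\mathbb E'[M_i+\xi_i].\tag{7}$$

*Step 4: Returning to assortments.* Multiply (6) by $m\theta_y$, sum over locations, and use (7). The terms involving $\operatorname{side}(Q_i)$ are bounded by (1). Lemma 1(b), applied in each tree, gives $\sum_i\mathbb EM_i\le K\bar C$. Also $\sum_i\mathbb E\xi_i\le|a|$, and nonbuyers have $s_{B'}(y)\le6\le Kv$. Since $\bar C\le C(a,\bar\theta)$, we obtain

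$$\mathbb E\Big[m\sum_y\theta_ys_{B'}(y)\Big]\le K_1C(a,\bar\theta)$$

for a constant $K_1\ge1$ that does not depend on $h$.

Take $a'=a[B',1/(2K_1)]$. Lemma 2 and (5) give

$$\mathbb E\,C(a',\theta)\le\tfrac12C(a,\bar\theta)+K(2^h+H/h)\,\bar C.$$

Choosing $h=\max\{2,\lfloor\frac12\log_2H\rfloor\}$ makes $2^h+H/h=O(\log m/\log\log m)$. ∎

*Proof of Theorem 1(a) and (b).* Let $c_t$ be the myopic firm's expected cost in period $t$, so that $c_1=C^*(\bar\theta)$. Apply Proposition 1 to the current posterior and average over histories. This gives $c_{t+1}\le c_t/2+\Gamma\bar C$. Discounting and summing,

$$L^{ml}\le c_1+\tfrac12L^{ml}+\Gamma\sum_{t=2}^T\delta^{t-1}\bar C.$$

We may assume $\Gamma\ge1$, so (2) implies $L^{ml}\le2\Gamma L^u$. ∎

### 4.3. A Constant-Factor Policy

A firm can avoid crowded cells by offering only assortments from Lemma 2. The following policy has parameters $\varepsilon\in(0,1]$ and $\Lambda=\varepsilon^{-k-1}$.

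1. In the first period, fix a tree and offer $a[B(\bar\theta),\varepsilon]$.
2. After each period, compute the nodes $Q_i$ of the current cells. For a family $B$ of nodes that includes all roots, let $\sigma_i(B)$ be the side of its smallest member among $Q_i$ and its ancestors. Choose $B'$ to minimize
$$\Lambda|B|+\sum_iD_i\sigma_i(B),\tag{8}$$
and offer $a[B',\varepsilon]$ next.

Only the at most $2^k|Y|(H+1)$ nodes that contain a consumer location matter. Both minimizations can be solved by dynamic programming on the trees, with a node and its nearest chosen ancestor as the state. The policy therefore has the running time claimed in Theorem 1(c).

**Proposition 2.** *There is an $\varepsilon>0$, depending only on $k$, the norm, $d$, $f$, and $v$, such that for every $\theta$ and every history,*

$$\mathbb E[C(a_{t+1},\theta)\mid\theta,a_t]\le\tfrac12C(a_t,\theta)+\tfrac\Lambda2C^*(\theta).$$

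*Proof.* Constants in this proof do not depend on $\varepsilon$. We first construct a feasible family for (8) that does not depend on the current sales.

Take $B(\theta)$ in one tree. For each $P\in B(\theta)$, include the nodes of all trees that are on the level of $P$ and meet $P$. There are at most $4^k$ for each $P$, and all roots are included.

For each cell, let $P_i$ be a smallest member of $B(\theta)$ that meets $V_i$. If $\operatorname{side}(Q_i)\le\operatorname{side}(P_i)$, then the ancestor of $Q_i$ on the level of $P_i$, possibly $Q_i$ itself, is already included. Otherwise, add $Q_i$.

In the latter case $Q_i$ is not a leaf, so Lemma 1(a) gives $r_i\ge\operatorname{side}(P_i)/K$. Divide $P_i$ into a bounded number of pieces whose diameter is at most this lower bound. By Lemma 2(c), only $K$ added nodes can arise from the same $P_i$.

The family thus has at most $K|B(\theta)|$ nodes, and it satisfies $\sigma_i\le\operatorname{side}(Q_i)+\operatorname{side}(P_i)$. Moreover, $\operatorname{side}(P_i)\le s_{B(\theta)}(y)$ for $y\in V_i$. Put $X=C(a_t,\theta)+\Lambda C^*(\theta)$. By (1), Lemma 1(b), and the optimality of $B'$,

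$$\mathbb E\Big[\Lambda|B'|+\sum_iD_i\sigma_i(B')\Big]\le KX.$$

Every location buys under $a_t$. So (4) gives

$$m\sum_y\theta_ys_{B'}(y)\le\sum_iw_i\sigma_i(B')\le2\sum_iD_i\sigma_i(B')+6\sum_i\xi_i,$$

whose expectation is also at most $KX$. By Lemma 2,

$$\mathbb E\,C(a_{t+1},\theta)\le K_2(\varepsilon^{-k}/\Lambda+\varepsilon)X=2K_2\varepsilon X$$

for a constant $K_2\ge1$. Take $\varepsilon=1/(4K_2)$. ∎

*Proof of Theorem 1(c).* Lemmas 1 and 2 give $C(a_1,\bar\theta)\le KC^*(\bar\theta)$. Average Proposition 2 over the prior, sum as in the proof of parts (a) and (b), and use (2). ∎

## 5. Value of Learning

The guarantee on the line does not mean that the myopic firm learns the best assortment.

**Example 2.** Let $Y=\{0,\Delta\}$, with all consumers at one of the two locations and each location equally likely. Take $m$ large and $md\Delta/2$ slightly below $f$. The myopic firm covers both locations with one product, pays almost $2f$ per period, and learns nothing. A firm that offers two products once pays $f$ per period afterward. No bound smaller than $2$ can therefore hold in Theorem 1(a) for all $m$.

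With a second attribute, the corresponding ratio is unbounded.

**Theorem 2.** *Fix $k$ and $d,f,v>0$. The following hold for all sufficiently large $m$.*

*(a) If $k\ge2$ and the norm is Euclidean, there is an instance in which every myopic policy satisfies*

$$L^{ml}\ge\frac{\log m}{K\log\log m}\,L^c.$$

*The prior can be chosen to have a continuous density.*

*(b) For every $k$ and every norm, there is an instance with $L^{nl}\ge m^{k/(k+1)}L^u/K$.*

### 5.1. Exploration vs. Exploitation

We construct two taste distributions that every myopically optimal assortment confounds. This is the general failure mechanism studied by Harrison et al. (2012) and Slivkins et al. (2025). The work is to make the failure expensive: the myopic firm will keep $n+1$ products when one is almost certainly enough.

*Proof of Theorem 2(a).* Rescale money and distance so that $f=d=1$, and put the origin at the center of the cube. Let $\lambda=n^{k+5}$, where $n$ is the largest integer with $\lambda^{2n+2}\le m$. Then $n=\Theta(\log m/\log\log m)$. All estimates below are for large $n$.

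*The instance.* Set

$$\zeta=\frac1{100n^2},\qquad\eta=\frac1{2m},\qquad t_i=\frac{\lambda^{2i}}m,\qquad q_i=\lambda^{-2i-1}\quad(i=1,\dots,n).$$

Thus $mq_it_i=1/\lambda$ and $mq_i\ge\lambda$. Let $\mathcal N$ be a $\zeta$-net of the unit sphere with $|\mathcal N|\le(3/\zeta)^k$. Call the points of $\eta\mathcal N$ *anchors*.

In a fixed coordinate plane, let $e_i$ and $u_i$ be the unit vectors at angles $i/n$ and $i/n+1/(2n)-\pi/2$, respectively. Then $u_i\cdot e_i=\sin(1/(2n))$, and $u_j\cdot e_i<0$ for $j<i$. The set $Y$ consists of the anchors and the points

$$y_i=(1+4\zeta)\eta e_i,\qquad z_i=y_i+t_iu_i.$$

It fits in the cube because $t_n\le\lambda^{-2}$.

Both candidate distributions divide the probability $q_0=1-\sum_{i\ge1}q_i\ge1/2$ equally among the anchors. The distribution $\theta^0$ puts $q_i$ on $y_i$, and $\theta^1$ puts $q_i$ on $z_i$. The prior gives probability $1/n$ to $\theta^1$ and the rest to $\theta^0$.

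*A reference assortment.* Offer the ball of radius $\eta$ about the origin. For each $i$, also offer the ball with radius and center

$$r_i=\frac{t_i}{2\sin(1/(2n))}\le2nt_i,\qquad y_i+r_ie_i.$$

Ball $i$ contains $y_i$ and $z_i$ and lies in the half-space $\{y:y\cdot e_i\ge(1+4\zeta)\eta\}$. It therefore contains no anchor, and no $y_j$ or $z_j$ with $j<i$. Each location lies in its intended ball and in no larger one. Hence

$$C^*(\bar\theta)\le n+1+q_0/2+2n^2/\lambda.$$

*Structure of nearly optimal assortments.* We claim that if

$$C(a,\bar\theta)\le n+1+q_0/2+3n^2/\lambda,\tag{9}$$

then the cells of $a$ are the set of anchors and the pairs $\{y_i,z_i\}$. The right side of (9) is less than $n+2$. We prove the claim in three steps.

*Step 1: Counting products.* Under $\bar\theta$, each of $y_i$ and $z_i$ has probability at least $q_i/n$. Its loss is thus at most $n(n+2)\lambda t_i=o(\lambda^2t_i)$. The loss at an anchor is at most $2(n+2)|\mathcal N|/m=o(t_1)$. These bounds tend to zero uniformly, so they are below $v$ and every location buys.

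Let $P_j$ be the product bought by $z_j$. The point $z_j$ is at distance at least $t_j/2$ from every anchor, every $y_i$, and every $z_i$ with $i<j$. The loss bounds show that $P_j$ is bought by no anchor, and by no $y_i$ or $z_i$ with $i<j$. In particular, $P_1,\dots,P_n$ are distinct. There is room for only one more product, $P_0$, and all anchors buy it.

*Step 2: The central product.* Let $P_0$ have center $x_0$ and radius $r_0$. By (9),

$$r_0\le(1+12n^2/\lambda)\eta\le(1+\zeta)\eta.$$

The anchors form a net, so $r_0\ge\|x_0\|+(1-\zeta)\eta$. Hence $\|x_0\|\le2\zeta\eta$. It follows that $P_0$ contains no $y_i$ and gives every anchor utility at most $3\zeta\eta$.

*Step 3: No product serves two of the $y_i$.* Suppose that $P_l$, with $l\ge1$, center $x$, and radius $r$, contains $y_i$ and $y_j$ for $i\ne j$. It also contains $z_l$, so $r\ge t_1/4$. If $\|x\|\le\eta$, it gives every anchor utility at least $r-2\eta>3\zeta\eta$, a contradiction.

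Otherwise, put $e=x/\|x\|$. We have $r\ge\|x\|-y\cdot e$ for both $y=y_i$ and $y=y_j$. Averaging, and using $\cos(1/(2n))\le1-10\zeta$, gives

$$\|x\|-r\le\tfrac12\|y_i+y_j\|\le(1+4\zeta)(1-10\zeta)\eta\le(1-6\zeta)\eta.$$

The point $\eta e$ therefore obtains utility at least $6\zeta\eta$ from $P_l$. A nearest anchor obtains at least $5\zeta\eta$, again a contradiction.

Thus $y_1,\dots,y_n$ buy distinct products among $P_1,\dots,P_n$, and $y_i$ buys one with index at most $i$. By induction, $y_i$ buys $P_i$. This proves the claim.

*Comparing policies.* These cells have the same probabilities under $\theta^0$ and $\theta^1$. The myopic firm's beliefs never change, and it pays at least $n+1$ in every period.

Another firm can first offer the ball of radius $2\eta$ about the origin, together with a product of radius zero at each $z_i$. This costs at most $n+2$. It keeps this assortment if the product at $z_1$ sells in the first period. Otherwise it keeps only the central product.

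Under $\theta^0$, each later period costs at most $2$. Under $\theta^1$, each later period has expected cost at most

$$n+2+e^{-mq_1}(2+2vmq_1)\le n+3.$$

The prior expected cost of each later period is therefore at most $4$. With $T=n$ and $\delta=1$, we get $L^c\le5n$ and $L^{ml}\ge n(n+1)$, as required.

*Continuous priors.* Keep $m$ fixed. Replace the two atoms by continuous densities with the same weights, supported in shrinking neighborhoods of $\theta^0$ and $\theta^1$. All the cells above have positive probability. So the likelihood of any $T$-period history of their sales varies over the support by a factor that tends to one.

The posterior mean therefore stays arbitrarily close to $\bar\theta$ as long as these cells are used. Since $\bar\theta$ has full support, costs under the two means agree up to a factor that tends to one, uniformly over assortments. The slack $n^2/\lambda$ in (9) now shows by induction that the myopic firm uses these cells in all $T$ periods. The other firm's cost is continuous in $\theta$, so the bound persists. ∎

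### 5.2. Passive Learning

*Proof of Theorem 2(b).* Let $q=\lceil m^{1/(k+1)}\rceil$, and let $Y$ be a grid of $q^k$ points with spacing $1/q$. Under the prior, all consumers are at a single location chosen uniformly at random.

In any assortment, a location either has a product to itself or has loss at least $1/(Kq)$. It accounts for a cost of $f$ in the first case, and at least $mq^{-k-1}/K$ in the second. Hence $C^*(\bar\theta)\ge q^k/K$.

Take $T=q^k$ and $\delta=1$. Then $L^{nl}\ge q^{2k}/K$. The uncensored firm learns the location in one period, so (3) gives $L^u\le Kq^k$. ∎

Theorem 1 also gives a condition under which the numerical finding of Ulu et al. must hold. Let $\rho$ be the factor in part (a) or (b), and suppose $G=L^{nl}/L^u>1$. Passive learning's share of the total value of learning satisfies

$$\frac{L^{nl}-L^{ml}}{L^{nl}-L^u}\ge1-\frac{\rho-1}{G-1}.$$

Whenever learning reduces cost by a factor much larger than $\rho$, passive learning delivers nearly all of the gain.

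## 6. Extensions

**Unknown and Unobservable Market Size.** Suppose arrivals at the locations are independent Poisson variables with unknown means $(\mu_y)$, where $f/v\le\sum_y\mu_y\le m$. The firm has an arbitrary prior on these means, and the censored firms do not observe nonbuyers. Theorem 1 continues to hold, with $\mu_y$ in place of $m\theta_y$.

To verify this, note that the proofs use four facts about demand. Cost is affine in the mean arrivals. Cost is at least $f$. Total mean arrivals are at most $m$. Each product's sales have variance at most their mean. All four remain true, and the proofs never use the observed number of nonbuyers.

**Changing Tastes.** The policy of §4.3 discards old data, so it also tracks a moving distribution. Let $\theta_1,\theta_2,\dots$ be any fixed sequence. The policy's loss per consumer is at most $6\varepsilon$, so Proposition 2 gives

$$\mathbb E\,C(a_{t+1},\theta_{t+1})\le\tfrac12\mathbb E\,C(a_t,\theta_t)+\tfrac\Lambda2C^*(\theta_t)+6\varepsilon m\|\theta_{t+1}-\theta_t\|_1.$$

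The firm does not need to know when or how quickly tastes change.

## 7. Conclusion

We have determined the worst-case order of the cost of censoring, of myopia, and of not learning in a locational model of assortment planning. For fixed economic parameters, censoring costs at most a constant factor in every fixed dimension, and a polynomial-time policy attains such a factor. Myopia also costs only a constant factor on the line. With several attributes and Euclidean distance, it costs a factor of order $\log m/\log\log m$ in the worst case.

These guarantees concern cost, not profit. When margins barely cover fixed costs, a myopic firm can earn nothing while an optimal firm earns a positive amount (Ulu et al. 2012, Example Problem 2). Our constants are not optimized, and those for several attributes are large. The best constant on the line remains open, as does the order of the myopic ratio under city-block distance.
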